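# Anytime-Optimal Grassmannian Averaging with Short Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspaces can be averaged by applying a polynomial filter to the mean of their projectors. Ancelin et al. (2024) identify the best filter of each degree that annihilates the nullspace of this matrix. Their implementation needs the number of iterations in advance, so for open-ended runs they substitute a heuristic three-term recurrence. We ask whether a short recurrence can be asymptotically optimal wherever it is stopped. The heuristic is not: after $t$ steps it loses a factor of at least $ct$. We construct a three-term recurrence whose loss tends to $1$. We then prove that every positive three-term recurrence with this property has singular spectrum in the stop-band, has coefficients of unbounded variation, and cannot have loss $1+O(1/t)$. One extra stored matrix removes the obstruction and gives an explicit algorithm with loss at most $1+3/(2t)+O(t^{-2})$. With $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ stored matrices, the loss is at most $1+\varepsilon$ at every step, without additional communication.

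## 1 Introduction

Low-dimensional subspaces summarize data in computer vision, signal processing and distributed learning, and combining such summaries requires an average on the Grassmannian. The induced arithmetic mean (IAM) of Sarlette & Sepulchre (2009) suits this purpose because it is an eigenspace of the mean projector. Agents can multiply a thin matrix by that projector with one call to average consensus.

The RGrAv algorithms of Ancelin et al. (2024) use $t$ such products to apply a filter of degree $t$. The filter must vanish at zero, since the mean projector often has a large nullspace. The optimal filter is then a Chebyshev polynomial on an interval that moves with $t$, which breaks the usual Chebyshev recurrence. The authors therefore offer a "finite" variant, optimal at a preset final step, and an "asymptotic" variant, which matches three leading coefficients at each step and has no accompanying guarantee.

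This leaves a question: *what does it cost not to know when the iteration will stop?* The standard anytime filters with a zero at the origin lose a constant factor. We show that a three-term recurrence can make this factor tend to one. Among recurrences arising from orthogonal polynomials, however, this is possible only if the orthogonality measure has a singular part. We also give two explicit algorithms that avoid the obstruction by keeping running sums of ordinary Chebyshev iterates.

## 2 Related Work

Decentralized power iterations are studied by Ye & Zhang (2021) and, with acceleration, by Aguié et al. (2026). Those works address convergence rates under inexact consensus. We assume exact averaging and study the filter itself. Building iterations from orthogonal polynomials is classical (Stiefel, 1958; Golub & Varga, 1961; Fischer, 1996). Hanke & Hochbruck (1993) give a Chebyshev-like short recurrence under a different interpolation constraint.

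Prescribing a zero leads to a weighted Chebyshev problem; see Christiansen & Rubin (2024) and the survey of Rubin (2024). The closest precursor of our Theorem 1 is the Bernstein–Szegő theory (Szegő, 1975, Chapter 12), in which suitable orthogonal polynomials are asymptotically minimax for a positive, sufficiently regular weight. For our vanishing weight, the corresponding Jacobi polynomials overshoot near the endpoint, as their classical Bessel asymptotics show. We know of no earlier single recurrence that removes this loss.

Our construction is also related to Steklov's problem. Orthonormal polynomials can be unbounded for a weight bounded below (Rakhmanov, 1979), even a continuous one (Ambroladze, 1989). Lemma 3 goes in the opposite direction: adding a singular measure can enforce the sharp pointwise bound in every degree. Its resonant perturbations follow an idea of von Neumann & Wigner (1929), which Kiselev (2005) used to embed singular continuous spectrum. Its successive filling of the room under a bound is modeled on Aleksandrov's (1982) construction of inner functions.

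## 3 Background

### 3.1 Averaging Subspaces with Filters

Let $U_1,\dots,U_M\in\mathbb R^{N\times K}$ have orthonormal columns, and put $\bar P=\frac1M\sum_m U_mU_m^{\mathsf T}$. The IAM is the leading $K$-dimensional eigenspace of $\bar P$. Fix $0<\alpha<\beta<1$. We assume that the leading $K$ eigenvalues lie in the pass-band $[\beta,1]$ and the others in the stop-band $[0,\alpha]$.

We call an $N\times K$ matrix a *block*. Starting from a block $X_0$, an algorithm reports the span of $f_t(\bar P)X_0$ after $t$ products, where $\deg f_t\le t$ and $f_t(0)=0$. The quality of a filter is measured by

$$\Gamma(f)=\frac{\max_{[0,\alpha]}|f|}{\min_{[\beta,1]}|f|}.$$

If $f_t^\star$ minimizes $\Gamma$ among these filters, the *loss* at step $t$ is

$$R_t=\Gamma(f_t)/\Gamma(f_t^\star)\ge1 .$$

### 3.2 The Chebyshev Iteration

Put

$$x=1-2\lambda/\alpha,\qquad \xi=2\beta/\alpha-1,\qquad \rho=\xi+\sqrt{\xi^2-1}.$$

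The stop-band becomes $[-1,1]$, the nullspace sits at $x=1$, and the pass-band lies in $x\le-\xi$. We write $F(x)$ for $f(\lambda)$, up to a scalar factor, and $\|F\|$ for the maximum of $|F|$ on $[-1,1]$.

Let $T_t$ be the Chebyshev polynomial of the first kind. Every real $F$ of degree at most $t$ satisfies $|F(-y)|\le\|F\|T_t(y)$ for $y\ge1$. Hence $\Gamma(f)\ge1/T_t(\xi)$ even without the prescribed zero. With that zero, Theorem 1 of Ancelin et al. (2024) states that the minimizer is

$$F_t^\star(x)=T_t\big(x-\sigma_t(1+x)\big),\qquad \sigma_t=\sin^2\frac{\pi}{4t}.$$

Since $T_t(1+u)$ has nonnegative coefficients in $u$,

$$(1-\sigma_t)^t\,T_t(y)\le|F_t^\star(-y)|\le T_t(y)\quad(y\ge1),\qquad (1-\sigma_t)^t\ge\max\Big\{\frac12,\,1-\frac{\pi^2}{16t}\Big\}.\tag{1}$$

In particular, $\Gamma(f_t^\star)=(1+O(1/t))/T_t(\xi)$.

### 3.3 Three-Term Recurrences

A three-term recurrence keeps two blocks between iterations. In monic form, with the required zero, it reads

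$$f_1=\lambda,\qquad f_2=(\lambda-b_2)f_1,\qquad f_t=(\lambda-b_t)f_{t-1}-c_tf_{t-2}\quad(t\ge3).$$

We call it *positive* if every $b_t$ is real and every $c_t>0$. By Favard's theorem, this holds exactly when the polynomials $f_t/\lambda$ are orthogonal for a positive measure of infinite support, the *spectral measure*. Their roots are then real and interlace. The asymptotic RGrAv recurrence is positive (Appendix A.3).

## 4 Methods

### 4.1 Motivation

The simplest anytime filter is $(1-x)T_{t-1}$, a power step followed by Chebyshev iteration. Its loss tends to $2\rho/(1+\xi)$, which lies between $1$ and $4$.

A better candidate is

$$F_t=T_t-\frac{1+2T_1+\dots+2T_{t-1}}{2t-1}.$$

This is $1-x$ times a Jacobi polynomial for the weight $(1-x)^{3/2}(1+x)^{-1/2}$. In the pass-band it is asymptotic to $T_t$. Near the nullspace, however, $F_t(\cos(z/t))\to\cos z-(\sin z)/z$. The maximum modulus of this function is $1.063\ldots$, and that is the limiting loss.

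Increasing the weight near $x=1$ can suppress the overshoot, but it costs a constant factor in the pass-band. Adding singular mass need not have that cost, because Szegő's limit formula ignores it. This suggests our first result.

**Theorem 1.** *Let $\Pi$ be a real polynomial of degree $d$ with all roots in $[0,\alpha]$. There is a positive measure on $[0,\alpha]$ whose orthogonal polynomials $q_n$ satisfy*

$$\Gamma(\Pi q_{t-d})\,T_t(\xi)\longrightarrow1\qquad\text{for every }\beta\in(\alpha,1).$$

*In particular, taking $\Pi=\lambda$, there is a positive three-term recurrence, depending only on $\alpha$, with $R_t\to1$.*

The singular mass cannot be avoided.

**Theorem 2.** *Suppose that a positive three-term recurrence has $R_t\to1$ for some $\beta$. Then:*

1. *Its spectral measure is supported in $[0,\alpha]$. The absolutely continuous part is a constant multiple, possibly zero, of $\lambda^{3/2}(\alpha-\lambda)^{-1/2}\,d\lambda$. The singular part has infinite support.*
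2. $\sum_t\big(|b_{t+1}-b_t|+|c_{t+1}-c_t|\big)=\infty$.
3. $\limsup_t\,t(R_t-1)=\infty$.

The proof also shows that the coefficients converge. Part 2 therefore excludes every positive recurrence with eventually monotone coefficients, including all those whose coefficients are rational functions of $t$. For the existing heuristic, the loss is unbounded.

**Theorem 3.** *For all $0<\alpha<\beta<1$, the filters applied by asymptotic RGrAv satisfy $\liminf_t R_t/t>0$.*

Coefficient matching treats the two preceding filters as exact, whereas the algorithm feeds back its own approximations. The resulting errors accumulate at $\lambda=\alpha$. This is a statement about long runs, and it does not conflict with the short runs reported by Ancelin et al.

### 4.2 Algorithms

Both of our algorithms run the ordinary Chebyshev iteration

$$X_1=WX_0,\qquad X_t=2WX_{t-1}-X_{t-2},\qquad W=I-\tfrac2\alpha\bar P.\tag{2}$$

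This uses one product with $\bar P$ per step. All other operations are linear combinations of stored blocks and need no communication. As in RGrAv, all stored blocks may be multiplied on the right by a common invertible matrix without changing the reported spans.

**Algorithm 1 (one accumulator).** Set $A\gets0$. For $t=1,2,\dots$:

1. Compute $X_t$ by (2).
2. Set $A\gets A+(t-\frac12)^3(X_t-X_{t-1})$.
3. Report the span of $A$.

The second algorithm evaluates a truncated Taylor expansion of $F_t^\star$ in $\sigma_t$. Fix $J\ge2$ and put

$$g_{t,k}=\frac{4^k}{(2k)!}\prod_{j=0}^{k-1}(t^2-j^2),\qquad w_{t,k}=(-\sigma_t)^k\ \ (k<J),\qquad w_{t,J}=-\frac1{g_{t,J}}\sum_{k=0}^{J-1}w_{t,k}g_{t,k}.$$

When $t<J$, set $w_{t,J}=0$ instead.

**Algorithm 2 ($J$ accumulators).** Set $B_0\gets X_0$ and $B_1,\dots,B_{J-1}\gets0$. For $t=1,2,\dots$:

1. Compute $X_t$ by (2), and set $G\gets X_t$ and $Y\gets X_t$.
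2. For $k=0,\dots,J-1$, perform in order
$$S\gets B_k+G,\qquad B_k\gets S+G,\qquad G\gets\frac{tS-kG}{k+1},\qquad Y\gets Y+w_{t,k+1}G.$$
3. Report the span of $Y$.

**Theorem 4.** *Both algorithms apply filters that vanish at $\lambda=0$. For all $0<\alpha<\beta<1$ and all $t\ge1$, Algorithm 1 has*

$$R_t\le(1+t^{-2})\Big(1-\frac1{2t}\Big)^{-3},$$

*and Algorithm 2 has*

$$R_t\le\frac{1+2\tau_J}{1-4\tau_J},\qquad \tau_J=\sum_{k>J}\frac{(\pi/2)^{2k}}{(2k)!}.$$

All four theorems are proved in Appendix A.

## 5 Comparison of Guarantees

Every method below uses one averaging step per iteration and needs no stopping time.

| Method | Blocks kept between steps | Loss $R_t$ |
|---|---|---|
| Asymptotic RGrAv | 2 | at least $ct$ for large $t$ |
| Power step, then Chebyshev | 2 | tends to $2\rho/(1+\xi)$ |
| Jacobi recurrence | 2 | tends to $1.063\ldots$ |
| Theorem 1 | 2 | tends to $1$, but is not $1+O(1/t)$ |
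| Algorithm 1 | 3 | at most $1+3/(2t)+O(t^{-2})$ |
| Algorithm 2, $J=3$ | 5 | below $1.006$ for every $t$ |
| Algorithm 2, $J=10$ | 12 | below $1+10^{-15}$ for every $t$ |

These guarantees assume exact arithmetic and exact averaging. Theorem 1 is an existence result without a rate, and Algorithms 1 and 2 are the ones intended for use. Theorem 2 is proved only for positive recurrences. We leave open its extension to other signs, and the best rate attainable with three terms.

## 6 Reproducibility Statement

We report no experiments. The table follows from the formulas in Section 4. The only numerical inputs to the proofs are the elementary evaluations displayed in Appendix A.3.

## A Auxiliary Theorems

Write $\langle g\rangle$ for the mean of $g$ on the unit circle, and $d\nu=dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$. The letter $C$ denotes absolute constants. We use three published facts.

**(F1) Szegő recursion** (Simon, 2005, §§1.5, 1.7, 2.3, 13.1). Given real numbers $s_0,s_1,\dots$, set $\varphi_0=\varphi_0^*=1$ and

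$$\begin{pmatrix}\varphi_{n+1}\\ \varphi_{n+1}^*\end{pmatrix}=\begin{pmatrix}\cosh s_n&\sinh s_n\\ \sinh s_n&\cosh s_n\end{pmatrix}\begin{pmatrix}z\varphi_n\\ \varphi_n^*\end{pmatrix}.$$

On the closed unit disc, $\varphi_n^*$ has no zeros and $|\varphi_n|\le|\varphi_n^*|$, with equality on the circle. Moreover,

$$\langle|\varphi_n|^{-2}\rangle=1,\qquad \langle\log|\varphi_n|\rangle=\sum_{k<n}\log\cosh s_k.$$

The $\varphi_n$ are orthonormal for the weak limit of $|\varphi_n|^{-2}d\theta/2\pi$. The density $w$ of the absolutely continuous part of this measure satisfies $\langle\log w\rangle=-2\sum_k\log\cosh s_k$. The image of the measure under $x=(z+z^{-1})/2$ has orthogonal polynomials

$$q_n(x)=\tfrac12z^{-n}\big(\varphi_{2n}(z)+\varphi_{2n}^*(z)\big).$$

**(F2) Szegő's limit theorem** (Simon, 2005, Chapters 2 and 13). Let $\mu=w\,d\nu+\mu_s$ be a finite positive measure of infinite support in $[-1,1]$, with $\mu_s$ singular. Its monic orthogonal polynomials $P_n$ satisfy

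$$4^n\int P_n^2\,d\mu\longrightarrow2\exp\int\log w\,d\nu,$$

where $\exp(-\infty)=0$.

**(F3) Bounded variation** (Máté & Nevai, 1983). Suppose that monic orthogonal polynomials satisfy $P_{n+1}=(x-b_n)P_n-c_nP_{n-1}$, with $b_n\to0$, $c_n\to\frac14$, and both sequences of bounded variation. Then their measure is purely absolutely continuous on $(-1,1)$.

**Lemma 1.** *Let $|z|=1$ and $V_j=\sum_{k<j}s_{n+k}z^k$. If $|V_j|\le v\le1$ for all $j\le\ell$, then*

$$\log\left|\frac{\varphi_{n+\ell}(z)}{\varphi_n(z)}\right|\le|V_\ell|+Cv^2\sum_{k<\ell}|s_{n+k}|.$$

*Proof.* Up to a diagonal unitary factor, the transfer matrix from step $n$ to step $n+\ell$ is $e^{H_{\ell-1}}\cdots e^{H_0}$, where

$$H_k=s_{n+k}\begin{pmatrix}0&z^{-k-1}\\ z^{k+1}&0\end{pmatrix}.$$

The matrices $H_k$ and $Y_j=\sum_{k<j}H_k$ are Hermitian, and $\|Y_j\|=|V_j|$ in spectral norm. Telescoping gives

$$e^{H_{\ell-1}}\cdots e^{H_0}=e^{Y_\ell}\,Q(H_{\ell-1},Y_{\ell-1})\cdots Q(H_0,Y_0),\qquad Q(H,Y)=e^{-H-Y}e^He^Y.$$

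Through second order, $Q=I+\frac12[H,Y]$, and the commutator is skew-Hermitian. The Taylor series of $Q^*Q-I$ therefore starts in degree three. Its derivative is $O(v^2)$ when $\|H\|\le2v$ and $\|Y\|\le v$. Since $Q^*Q-I$ vanishes at $H=0$, we obtain $\|Q(H,Y)\|\le1+Cv^2\|H\|$. Multiply these bounds and use $|\varphi_j|=|\varphi_j^*|$. ∎

For an even integer $L$, an integer $0<j<L$, and $0<a\le1$, put $\theta_j=\pi j/L$. The *packet* of amplitude $a$ at $\theta_j$ is the string of $2L$ parameters

$$s_{n+k}=a\,\frac{L-|k-L|}{L^2}\cos k\theta_j,\qquad 0\le k<2L.$$

**Lemma 2.** *Let $\theta\in[0,\pi]$ and $\kappa_j=(1+L|\theta-\theta_j|)^{-1}$. An initial part of the packet increases $\log|\varphi(e^{i\theta})|$ by at most $Ca\kappa_j$, and the whole packet increases it by at most $Ca\kappa_j^2$. The whole packet increases $\langle\log|\varphi|\rangle$ by at least $a^2/(24L)$.*

*Proof.* The absolute values of the parameters sum to at most $a$. Both $\theta+\theta_j$ and $\theta-\theta_j$ have distance at least $|\theta-\theta_j|$ from $2\pi\mathbb Z$. Summation by parts thus gives $|V_\ell|\le\min\{a,Ca\kappa_j\}$ for all $\ell\le2L$. For the full sum, Fejér's identity

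$$\left|\sum_{k=0}^{2L-1}\frac{L-|k-L|}{L^2}e^{ik\psi}\right|=\left(\frac{\sin(L\psi/2)}{L\sin(\psi/2)}\right)^2$$

gives $|V_{2L}|\le Ca\kappa_j^2$. Lemma 1 now gives both upper bounds.

On the $L$ indices $L/2\le k<3L/2$, we have $L-|k-L|\ge L/2$ and $\sum\cos^2k\theta_j=L/2$. Hence $\sum s_{n+k}^2\ge a^2/(8L)$. The last claim follows from (F1) and the inequality $\log\cosh s\ge s^2/3$ for $|s|\le1$. ∎

**Lemma 3.** *Let $\omega$ be continuous on the circle, with $0\le\omega<1$, $\omega(\bar z)=\omega(z)$, and $\log\omega$ integrable. There are real parameters $s_n\to0$ such that*

$$\omega|\varphi_n|<1\ \text{ on the circle for every }n,\qquad \langle\log(\omega|\varphi_n|)\rangle\to0.$$

*The orthogonality measure is $\omega^2\,d\theta/2\pi$ plus a singular measure.*

*Proof.* Put $S_n=-\log(\omega|\varphi_n|)$, allowing the value $+\infty$. Initially $S_0>0$. We append parameters in stages while keeping every $S_n$ positive. By symmetry it suffices to consider $\theta\in[0,\pi]$.

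Suppose that a stage starts at index $n$. The function $h=\min\{S_n,1\}$ is continuous and strictly positive. For $j=1,\dots,L-1$ in turn, append the packet at $\theta_j$ of amplitude $c\,h(\theta_j)$, with $c$ and $L$ chosen below.

At any index in this stage, at most one packet is incomplete. By Lemma 2, the increase in $\log|\varphi(e^{i\theta})|$ since the start of the stage is at most

$$Cc\Big(\sum_jh(\theta_j)\kappa_j^2+\max_jh(\theta_j)\kappa_j\Big).\tag{3}$$

The sum $\sum_j\kappa_j^2$ is bounded by an absolute constant. Indices with $|\theta_j-\theta|>L^{-1/2}$ contribute $O(L^{-1/2})$ to (3). For the other indices, uniform continuity gives $h(\theta_j)\le h(\theta)+o(1)$ as $L\to\infty$. Thus (3) is at most $C_1c\,h(\theta)+o(1)$, uniformly in $\theta$, with $C_1$ absolute.

Fix $c=\min\{1,1/(4C_1)\}$. Since $\min h>0$, a sufficiently large $L$ makes (3) at most $h(\theta)/2$ everywhere. Positivity is then preserved at every index of the stage. Enlarging $L$ if necessary, Lemma 2 and convergence of Riemann sums show that the stage decreases $\langle S\rangle$ by at least

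$$\frac{c^2}{24L}\sum_jh(\theta_j)^2\ge\frac{c^2}{25}\langle h^2\rangle.$$

Repeat this indefinitely. The total decrease is at most $\langle S_0\rangle<\infty$, so $S_n\to0$ in measure along the starting indices of the stages. Also,

$$0<S_n\le|\log\omega|+|\varphi_n|^{-1},$$

and the last term has $L^2$ norm one. The $S_n$ are therefore uniformly integrable, and $\langle S_n\rangle\to0$ along those indices. By (F1), $\langle S_n\rangle$ is nonincreasing, so the whole sequence tends to zero.

It follows that $\sum_k\log\cosh s_k=-\langle\log\omega\rangle<\infty$, whence $s_n\to0$. Finally, passing to the weak limit in $|\varphi_n|^{-2}>\omega^2$ gives $w\ge\omega^2$ almost everywhere. By (F1), $\langle\log w\rangle=\langle\log\omega^2\rangle$. Hence $w=\omega^2$ almost everywhere. ∎

**Lemma 4.** *If $F$ is real, $\deg F\le n$ and $\|F\|\le1$, then*

$$\int(F-T_n)^2\,d\nu\le2\,\frac{\xi+1}{\xi-1}\left(1-\frac{F(-\xi)}{T_n(-\xi)}\right).$$

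*Proof.* Let $x_j=\cos(j\pi/n)$ for $0\le j\le n$. Set $\eta_0=\eta_n=\frac12$ and all other $\eta_j=1$. The barycentric interpolation formula gives

$$\frac{F(-\xi)}{T_n(-\xi)}=\sum_jp_j(-1)^jF(x_j),\qquad p_j=\frac{\eta_j/(\xi+x_j)}{\sum_k\eta_k/(\xi+x_k)}\ge\frac{\xi-1}{\xi+1}\,\frac{\eta_j}{n}.$$

Each number $1-(-1)^jF(x_j)=|T_n(x_j)-F(x_j)|$ lies in $[0,2]$, so it is at least half its square. By discrete orthogonality of the Chebyshev polynomials, $\frac1n\sum_j\eta_jG(x_j)^2\ge\int G^2d\nu$ whenever $\deg G\le n$. Apply this to $G=F-T_n$. ∎

### A.1 Proof of Theorem 1

Write $\Pi$ in the variable $x$, scaled so that $\|\Pi\|<1$. Apply Lemma 3 to $\omega(e^{i\theta})=|\Pi(\cos\theta)|$, and take $q_n$ from (F1). Then $F_{n+d}=\Pi q_n$ satisfies $\|F_{n+d}\|\le1$.

The polynomial $O(z)=z^d\Pi((z+z^{-1})/2)$ has all its roots on the circle, where $|O|=\omega$. Let $z_0=-1/\rho$, which corresponds to $x=-\xi$. By Poisson's formula, $\log|O(z_0)\varphi_n^*(z_0)|$ is the integral of $-S_n$ against a bounded kernel. It therefore tends to zero.

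The ratios $r_n=\varphi_n(z_0)/\varphi_n^*(z_0)$ have modulus at most one and obey

$$r_{n+1}=\frac{z_0r_n+\tanh s_n}{1+z_0r_n\tanh s_n}.$$

Since $s_n\to0$ and $|z_0|<1$, they tend to zero. Consequently,

$$|F_{n+d}(-\xi)|=\tfrac12\rho^{n+d}\,|O(z_0)\varphi_{2n}^*(z_0)|\,|1+r_{2n}|=(1+o(1))\,T_{n+d}(\xi).$$

All roots of $F_{n+d}$ lie in $[-1,1]$, so its smallest modulus on the pass-band occurs at $-\xi$. This gives $\Gamma(f_t)\le(1+o(1))/T_t(\xi)$. The reverse inequality is in Section 3.2. ∎

### A.2 Proof of Theorem 2

Work in the variable $x$. Normalize $F_n$ so that $\|F_n\|=1$ and $F_n(-\xi)/T_n(-\xi)\ge0$. By (1),

$$\frac{F_n(-\xi)}{T_n(-\xi)}\ge\frac{1-\pi^2/(16n)}{R_n}.$$

Lemma 4 then gives

$$E_n:=\int(F_n-T_n)^2d\nu\le2\,\frac{\xi+1}{\xi-1}\Big(R_n-1+\frac{\pi^2}{16n}\Big)\longrightarrow0.\tag{4}$$

**The support.** By (4), the Chebyshev coefficients of $F_n-T_n$ tend to zero uniformly. Outside any complex neighborhood of $[-1,1]$, we have $\sum_{k\le n}|T_k|=O(|T_n|)$. Hence $F_n/T_n\to1$ uniformly there, including at infinity.

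The polynomials $Q_n=F_n/(1-x)$ have interlacing roots, so their extreme roots move outward with $n$. All their roots must therefore lie in $[-1,1]$. The spectral measure $\mu$, a weak limit of Gaussian quadrature rules, is supported there as well.

**The absolutely continuous part.** Write $\mu=(1-x)^2v\,d\nu+\mu_s$. The leading coefficient of $Q_n$ is $-(1+o(1))2^{n-1}$. Since $\int\log(1-x)\,d\nu=-\log2$, (F2) gives

$$\int F_n^2v\,d\nu+\int Q_n^2\,d\mu_s\longrightarrow\frac12\exp\int\log v\,d\nu.$$

Truncating $v$, then using (4) and the Riemann–Lebesgue lemma, shows that the first integral has lower limit at least $\frac12\int v\,d\nu$. Jensen's inequality now forces $v$ to be constant almost everywhere, and also forces

$$\int Q_n^2\,d\mu_s\to0.\tag{5}$$

**The singular part.** Suppose that $\mu_s$ has finite support, possibly empty. Since $\mu$ has infinite support, $v>0$, and we may take $v=1$. For $k<n$, orthogonality of $Q_n$ to $(1-T_k)/(1-x)$ reads

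$$\int F_nT_k\,d\nu=\int F_n\,d\nu+\int Q_n\,\frac{1-T_k}{1-x}\,d\mu_s=A_n+B_nk^2+\sum_iD_{i,n}\cos k\theta_i.$$

Here the points $\cos\theta_i$, with $0<\theta_i\le\pi$, are the atoms other than $1$. By (5), $D_{i,n}\to0$. The coefficient $B_n$ is zero unless $1$ is an atom. By (4), the coefficient of $T_n$ in $F_n$ tends to one.

Each sum $\sum_{|k|<n}\cos(k\theta_i)e^{ikz/n}$ is bounded, uniformly in $n$, for $z$ in a compact subset of $\mathbb C$. Hence, locally uniformly,

$$F_n(\cos(z/n))=\cos z+\sum_{|k|<n}(A_n+B_nk^2)e^{ikz/n}+o(1).$$

The sums $n^{-1}\sum e^{ikz/n}$ and $n^{-3}\sum k^2e^{ikz/n}$ converge to linearly independent functions. The left side is bounded for real $z$, so $nA_n$ and $n^3B_n$ are bounded. Along a subsequence, the left side converges locally uniformly to

$$\Phi(z)=\cos z-\int_0^1(a+bs^2)\cos sz\,ds,$$

where $|\Phi|\le1$ on $\mathbb R$ and $\Phi(0)=0$.

If $1$ is not an atom, then $(a,b)=(1,0)$. If it is an atom, (5) gives $\Phi''(0)=\lim Q_n(1)/n^2=0$, and so $(a,b)=(-\frac32,\frac{15}2)$. In the two cases, $\Phi=A(z)\cos z-B(z)\sin z$ with, respectively,

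$$(A,B)=\Big(1,\frac1z\Big)\qquad\text{or}\qquad(A,B)=\Big(1-\frac{15}{z^2},\ \frac6z-\frac{15}{z^3}\Big).$$

Accordingly, $A^2+B^2$ equals $1+z^{-2}$ or $1+6z^{-2}+45z^{-4}+225z^{-6}$. The phase $z+\arg(A+iB)$ is continuous for large real $z$ and tends to infinity. When it passes a multiple of $\pi$, we get $|\Phi|=\sqrt{A^2+B^2}>1$. This contradiction proves part 1.

**The coefficients.** Since $F_n/T_n\to1$ near infinity, the ratios of consecutive monic $Q_n$ converge uniformly on a large circle to

$$\tfrac12\big(x+\sqrt{x^2-1}\big)=x-\frac1{4x}+O(x^{-3}).$$

Comparing Laurent coefficients shows that the recurrence coefficients in the variable $x$ tend to $0$ and $\frac14$. If they had bounded variation, (F3) would confine $\mu_s$ to $\{-1,1\}$, contradicting part 1. This proves part 2.

**The rate.** Fix $\ell$. By part 1, there are disjoint closed intervals $I_1,\dots,I_\ell\subset(-1,1)$ of positive $\mu_s$-measure. Let $\mu_i$ be the normalized restriction of $\mu_s$ to $I_i$. By (5), $\int F_n^2d\mu_i\to0$, whereas the Cesàro means of $\int T_n^2d\mu_i$ tend to $\frac12$. Therefore

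$$\limsup_n\sum_{i=1}^\ell\max_{I_i}(F_n-T_n)^2\ge\ell/2.$$

Put $G(\theta)=(F_n-T_n)(\cos\theta)$. On an arc of length $1/n$, we have $\max G^2\le n\int G^2+2\int|GG'|$. For large $n$, the $\ell$ maximizing angles lie in disjoint arcs of this length. Summing, and using $\|G'\|_2\le n\|G\|_2$, bounds the sum of the maxima by $6\pi nE_n$.

As $\ell$ is arbitrary, $\limsup nE_n=\infty$. Part 3 follows from (4). ∎

### A.3 Proof of Theorem 3

Put $\delta_t=\tan^2(\pi/4t)$ and

$$\Delta_t=(t-1)\delta_{t-1}-t\delta_t,\qquad \zeta_t=(t-1)\delta_{t-1}^2-t\delta_t^2+2t(t-1)(\delta_{t-1}-\delta_t)^2.$$

Both are positive, because $t\delta_t$ and $t\delta_t^2$ decrease to zero.

In the routine *ChebyshevCoefficients* of Ancelin et al., the auxiliary quantities are $z_t^{-1}=\alpha(1+\delta_t)/2$ and $q_t=-\alpha(1-\delta_t)/2$. Substituting these and making the filters monic in $u=4\lambda/\alpha$ gives $p_1=u$, $p_2=(u-2-2\Delta_2)u$, and

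$$p_t=(u-2-2\Delta_t)p_{t-1}-e_tp_{t-2},\qquad e_t=1-2\Delta_t-\zeta_t\quad(t\ge3).\tag{6}$$

The orthonormalization steps multiply both stored blocks by the same matrix, so they do not affect the spans.

For $\phi\le\pi/16$, the derivative of $\tan^2\phi$ with respect to $\phi^2$ is less than $1.0532$. Thus $\delta_{t-1}-\delta_t\le0.65\big((t-1)^{-2}-t^{-2}\big)$ for $t\ge5$. Also,

$$t(t-1)\big((t-1)^{-2}-t^{-2}\big)^2\le\tfrac43\big((t-1)^{-3}-t^{-3}\big).$$

Since $\delta_4=0.039566\ldots$, telescoping yields

$$\sum_{t\ge5}\zeta_t\le4\delta_4^2+\frac83\cdot\frac{0.65^2}{64}<0.024,\qquad \sum_{t\ge5}(1-e_t)<8\delta_4+0.024<0.341.\tag{7}$$

Together with $e_3=0.5816\ldots$ and $e_4=0.8516\ldots$, this shows that $0<e_t<1$ for all $t\ge3$.

Now let $y_t=p_t(4)/2$ and $d_t=y_{t-1}-y_t$. Direct evaluation gives

$$y_1=2,\qquad y_2=1.37258\ldots,\qquad y_3=1.23122\ldots,\qquad y_4=1.15286\ldots,$$

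so $d_4>0.078$. Equation (6) becomes $d_t=e_td_{t-1}-\zeta_ty_{t-1}$. If $y_4,\dots,y_{t-1}\le1.153$, unrolling this recursion and using (7) gives

$$d_t\ge0.078\,(1-0.341)-1.153\cdot0.024>0.023.$$

By induction, $y_t\le1.153-0.023(t-4)$ for all $t\ge4$. The stop-band maximum of $|p_t|$ is therefore at least $0.04\,t$ for large $t$.

At $\lambda=\beta$, that is, at $u=2+2\xi$, recurrence (6) is a summable perturbation of $p_t=2\xi p_{t-1}-p_{t-2}$. The unperturbed transfer matrix is diagonalizable with spectral radius $\rho$. Multiplying norms in its eigenbasis gives $|p_t(2+2\xi)|=O(\rho^t)$. Since $\Gamma(f_t^\star)\le4\rho^{-t}$ by (1), the loss is at least a positive constant times $t$ for large $t$. ∎

### A.4 Proof of Theorem 4

**Algorithm 1.** Its filter is proportional to

$$F_t=t^{-3}\sum_{k=1}^ta_k(T_k-T_{k-1}),\qquad a_k=(k-\tfrac12)^3,$$

which vanishes at $x=1$. For $0<\theta\le\pi$, put $u=\cot(\theta/2)/(2t)$. Differentiating

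$$\sum_{k=1}^t\cos(k-\tfrac12)\theta=\frac{\sin t\theta}{2\sin(\theta/2)}$$

three times and multiplying by $-2t^{-3}\sin(\theta/2)$ gives

$$F_t(\cos\theta)=\Big(1-6u^2-\frac3{4t^2}\Big)\cos t\theta-\Big(3u-6u^3-\frac{5u}{4t^2}\Big)\sin t\theta.$$

If $u\le\frac12$, then $(1-6u^2)^2+(3u-6u^3)^2=1-3u^2+36u^6\le1$. The remaining terms contribute at most $t^{-2}\sqrt{9/16+25/64}<t^{-2}$.

If $u\ge\frac12$, then $|T_k-T_{k-1}|\le2\sin(\theta/2)\le2/t$ at $\cos\theta$. Since $\sum_k a_k\le t^4/4$, this gives $|F_t(\cos\theta)|\le\frac12$. Thus $\|F_t\|\le1+t^{-2}$.

With $a_0=0$, summation by parts gives

$$t^3F_t=a_tT_t-\sum_{k=0}^{t-1}(a_{k+1}-a_k)T_k.$$

At $x=-y\le-1$, the terms of the last sum alternate in sign and increase in modulus, so the sum has sign $(-1)^{t-1}$. Therefore $|F_t(-y)|\ge(1-\frac1{2t})^3T_t(y)$. The bound on $R_t$ follows from $\Gamma(f_t^\star)\ge1/T_t(\xi)$.

**Algorithm 2.** Let $G_{t,k}=(1+x)^kT_t^{(k)}/k!$. Taylor's formula gives

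$$F_t^\star=\sum_{k=0}^t(-\sigma_t)^kG_{t,k}.$$

Apply $(1+x)^k\partial_x^k/k!$ to the identity $(1+x)T_t'=t\sum_{j=1}^t(T_j+T_{j-1})$. The result is

$$(k+1)G_{t,k+1}+kG_{t,k}=t\sum_{j=1}^t(G_{j,k}+G_{j-1,k}).$$

By induction, $B_k$ represents $G_{0,k}+2\sum_{j=1}^{t-1}G_{j,k}$ at the start of step $t$, and the inner loop produces $G_{t,1},\dots,G_{t,J}$. The reported filter is thus $F_t=\sum_{k\le J}w_{t,k}G_{t,k}$. For $t<J$, it equals $F_t^\star$.

The classical bound $|T_t^{(k)}|\le T_t^{(k)}(1)=\prod_{j<k}\frac{t^2-j^2}{2j+1}$ on $[-1,1]$ shows that $\|G_{t,k}\|=G_{t,k}(1)=g_{t,k}$. The choice of $w_{t,J}$ therefore gives $F_t(1)=0$. Moreover, $\sigma_t^kg_{t,k}\le(\pi/2)^{2k}/(2k)!$.

For $t\ge J$, let $D=\sum_{k>J}(-\sigma_t)^kG_{t,k}$. Then $\|D\|\le\tau_J$ and

$$F_t-F_t^\star=-D+D(1)\,G_{t,J}/g_{t,J},$$

so $\|F_t-F_t^\star\|\le2\tau_J$. For $y\ge1$, Chebyshev's growth bound and (1) give

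$$|F_t(-y)-F_t^\star(-y)|\le2\tau_JT_t(y)\le4\tau_J|F_t^\star(-y)|.$$

Since $\tau_J\le\tau_2<0.022$, we conclude that $R_t\le(1+2\tau_J)/(1-4\tau_J)$. ∎
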